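# Polynomial rates in regression with overall noisy measurements: a sharp smoothness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

For nonparametric regression in $m$ variables with normal errors in all coordinates, we determine how fast a typical smooth regression function can be estimated from $\nu$ observations. Let its Chebyshev coefficients decay like $\exp(-\rho|l|^\alpha)$, $0<\alpha\le1$. If $\alpha>m/(m+1)$, the bandwidth-free maximum likelihood estimate of Pflug and Wets converges at a polynomial rate for almost every such function. Otherwise no estimate does: the optimal rate is $\exp(-(\log\nu)^{\alpha(m+1)/m+o(1)})$, and the same estimate attains it. Errors are measured by their quantiles, and uniformly for analytic functions. In the worst case, and for deconvolution kernel estimates, polynomial rates are impossible for every $\alpha$.

**Keywords.** error-in-variables, constrained maximum likelihood, shape restrictions, Gevrey classes, interpolation determinants

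**AMS classification.** 62G08, 62G20, 41A10

## 1 Introduction

We observe
$$(X_i,Y_i)=(U_i+V_i,\ \bar c(U_i)+W_i),\qquad i=1,\dots,\nu .$$
The hidden $U_i$ are i.i.d. with unknown law $\mu$ on $\Omega=[-1,1]^m$. The errors $(V_i,W_i)$ are i.i.d., independent of the $U_i$, with law $\mathcal N_{\bar\sigma}=N(0,\bar\sigma^2I)$ on $\mathbb R^{m+1}$. Pflug and Wets [16] proposed to estimate $\bar c$ by maximizing the likelihood over a shape restricted class, and studied consistency. We ask how fast this estimate converges, and whether it improves on the kernel estimates it was meant to replace.

Let $T_0=1$, $T_j(\cos\varphi)=2\cos j\varphi$ for $j\ge1$, and $T_l(x)=\prod_iT_{l_i}(x_i)$ for $l\in\mathbb N_0^m$, with $|l|=\sum l_i$. These polynomials are orthogonal for the product arcsine law $\pi$ on $\Omega$. Fix $K,\rho>0$ and $0<\alpha\le1$, and put
$$\omega(t)=\rho t^\alpha,\qquad \theta=\frac m{m+1},\qquad 
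\mathcal G=\Big\{K\sum_l\xi_l\,e^{-\omega(|l|)}T_l:\ |\xi_l|\le1\Big\}.$$
The set $\mathcal G$ is compact in the uniform norm, hence in the graph topology. It consists of analytic functions if $\alpha=1$ and of Gevrey functions otherwise. "Almost every" refers to the uniform distribution $\Pi$ on $\mathcal G$, under which the $\xi_l$ are independent and uniform on $[-1,1]$.

**Assumptions.**

(i) The candidate class $\mathcal C$ is uniformly bounded, and $\bar c\in\mathcal C\cap\mathcal G$.

(ii) $\mu$ has a Lebesgue density bounded away from zero, and $d\mu/d\pi$ is bounded.

(iii) $\bar\sigma$ lies in a given set $\Sigma\subset[\sigma_{\min},\infty)$, where $\sigma_{\min}>0$.

**The estimate.** For $c\in\mathcal C$ and $u_1,\dots,u_\nu\in\Omega$, let $G$ be the uniform distribution on the points $(u_j,c(u_j))$. As in [16], we maximize
$$\frac1\nu\sum_{i=1}^\nu\log\,(G*\mathcal N_\sigma)(X_i,Y_i)$$
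over $c$, the $u_j$ and $\sigma\in\Sigma$, identifying a convolution with its density. By $\hat c,\hat u_j,\hat\sigma,\hat G$ we denote any choice within $1/\nu$ of the supremum.

We review what is known before stating the results. For normal errors, deconvolution kernels attain the minimax rate over Hölder classes, which is a power of $\log\nu$ [7]; see [18] for Gaussian process priors. Treating the graph as a noisy manifold also gives logarithmic minimax rates [9, 2]. Fourier methods reach polynomial rates only for functions as smooth as a normal density [4], and the same smoothness underlies the polynomial rate for a mixing density in [12]. All these bounds are uniform over a class. We show that a typical member of $\mathcal G$ is much easier to estimate than the worst one.

**Theorem 1.** *For almost every $\bar c\in\mathcal G$ the following holds under (i)–(iii). Let $\eta>0$ and*
$$\varepsilon_\nu=\begin{cases}\nu^{-\gamma}\ \text{ with a sufficiently small }\gamma=\gamma(\eta)>0,&\text{if }\alpha>\theta,\\ \exp(-(\log\nu)^\gamma)\ \text{ with any }\gamma<\alpha/\theta,&\text{if }\alpha\le\theta .\end{cases}$$

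*(a) If $\Sigma=\{\bar\sigma\}$, then $\limsup_\nu\frac1\nu\#\{j:|\hat c(\hat u_j)-\bar c(\hat u_j)|>\varepsilon_\nu\}\le\eta$ a.s.*

*(b) If in addition $\mathcal C\subset\mathcal G$, then $\limsup_\nu\pi\{x:|\hat c(x)-\bar c(x)|>\varepsilon_\nu\}\le\eta$ a.s.*

*(c) If $\alpha>\theta$ and $\mathcal C\subset\mathcal G$, both conclusions hold for arbitrary $\Sigma$.*

In (a), $\mathcal C$ may consist of all convex or all monotonic functions with a given bound, so the estimate needs no knowledge of the smoothness. The likelihood then sees $\hat c$ only at the fitted points.

**Theorem 2.** *Let $\bar c$ be drawn from $\Pi$, let $\tilde c$ be any estimate, possibly depending on $\mu$ and $\bar\sigma$, and let $a_\nu\to\infty$. Then*
$$\mathbb E\ \pi\Big\{x:|\tilde c(x)-\bar c(x)|\le\exp\big(-a_\nu(\log\nu/\log\log\nu)^{\alpha/\theta}\big)\Big\}\to0 .$$

Hence the median error can decay polynomially for almost every $\bar c$ if and only if $\alpha>m/(m+1)$. At and below this threshold the exponent $\alpha/\theta$ in Theorem 1 is optimal. Section 3 shows that the worst case and all kernel estimates are limited to the exponent $\alpha$. It also gives a polynomial rate in the uniform norm for $\alpha=1$. We do not know whether the uniform norm can be used for $\alpha<1$, and we have not optimized $\gamma(\eta)$.

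The threshold can be guessed by counting. The data determine the moments of $(U,\bar c(U))$ up to order about $\log\nu$. There are about $(\log\nu)^{m+1}$ of these, while $\bar c$ has about $(\log\frac1\varepsilon)^{m/\alpha}$ coefficients above $\varepsilon$. The same count makes Gevrey graphs pluripolar [3, 6], and it produces polynomials which are extremely small on the graph. As in the recovery of graphs from exact moments [14], we also need these polynomials not to be small next to the graph. This fails for some $\bar c$, and proving it for almost every $\bar c$ is our main task.

**Polynomials near the graph.** The letter $C$ denotes constants depending only on the fixed parameters of the model. For $F=\sum_rF_r(x)y^r$ put $\|F\|^2=\sum_r\int F_r^2\,d\pi$. Up to a constant factor this is the Euclidean norm of the coefficients in the basis $T_l(x)y^r$. Let $\mathcal P_L$ be the space of polynomials in $x$ of degree at most $L$, and $n_L$ its dimension.

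Let $c_{[d]}$ be the truncation of $c$ to $|l|\le d$. On $\mathcal G$,
$$\sup|c-c_{[d]}|\le Cd^me^{-\omega(d)}.\tag{1}$$
To each integer *level* $q\ge1$ we attach
$$d_q=q^{m+1},\qquad\lambda_q=\omega(d_q),\qquad\delta_q=e^{-\lambda_q},\qquad\mathcal T_q=\{(x,y):x\in\Omega,\ |y-c(x)|\le\delta_q\}.$$

We say that $c$ has property $\mathbf P(q,\eta,D)$ if there are

- an integer $L$ with $d_q/\eta\le L\le q^{m+2}$,
- a subspace $\mathcal W\subset\mathcal P_L$ of codimension at most $\eta n_L$,
- linear maps $f\mapsto F^0_f,F^1_f$ from $\mathcal W$ to the polynomials in $(x,y)$ of degree at most $n$, where $n\log n\le D$,

such that for $r=0,1$
$$\|F^r_f\|\le e^D\|f\|,\qquad\sup_{\mathcal T_q}\big|F^r_f(x,y)-f(x)(y-c(x))^r\big|\le\delta_{2q}^2\|f\|.\tag{2}$$
The point is that $n$ can be far smaller than $L$. The following result is proved in Section 2.

**Proposition.** *Almost every $c\in\mathcal G$ satisfies the following.*

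*(i) If $\alpha>\theta$, there are $\beta,C>0$ such that $\mathbf P(q,\eta,C\lambda_q/\eta^2)$ holds for all large $q$ and all $\eta\in[q^{-\beta},1]$.*

*(ii) If $\alpha\le\theta$, then for every $\epsilon>0$ there is $\beta>0$ such that $\mathbf P(q,q^{-\beta},q^{m+\epsilon})$ holds for all large $q$.*

**Proof of Theorem 1.** Let $\bar G$ be the law of $(U,\bar c(U))$. We say that a sequence of probability measures $G_\nu$ *matches* a sequence $H_\nu$ if, for some $\kappa,C>0$ and all large $\nu$,
$$\Big|\int F\,d(G_\nu-H_\nu)\Big|\le\nu^{-\kappa}(Cn)^n\|F\|\qquad\text{whenever }\deg F\le n,\ n\ge1.\tag{3}$$

*Step 1: from the likelihood to moments.* Put $\bar f=\bar G*\mathcal N_{\bar\sigma}$ and $\hat f=\hat G*\mathcal N_{\hat\sigma}$. The gradients of all competing log-densities are bounded by $C(1+|z|)$. By Basic Fact 1 in the Appendix, their empirical and true means differ by $O(\nu^{-\kappa})$, uniformly and a.s.

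The empirical law $G^\nu$ of the points $(U_i,\bar c(U_i))$ is a competitor. By convexity, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\bar f,G^\nu*\mathcal N_{\bar\sigma})\le W_2(\bar G,G^\nu)^2/2\bar\sigma^2$. Hence $\mathrm{KL}(\bar f,\hat f)$, and with it $\|\bar f-\hat f\|_1$, decays polynomially a.s. In particular $\hat\sigma\le C$ eventually, because $\hat f\le C\hat\sigma^{-m-1}$.

Let $\sigma=\min(\bar\sigma,\hat\sigma)$ and $\tau^2=|\bar\sigma^2-\hat\sigma^2|$, and take $F^\sigma$ from Basic Fact 2. Then
$$\Big|\int F^\sigma(\hat f-\bar f)\Big|\le\Big(\int(F^\sigma)^2(\hat f+\bar f)\Big)^{1/2}\|\hat f-\bar f\|_1^{1/2}\le(Cn)^n\|F\|\,\|\hat f-\bar f\|_1^{1/2}.$$
So $\hat G*\mathcal N_\tau$ matches $\bar G$ along the $\nu$ with $\hat\sigma\ge\bar\sigma$, and $\hat G$ matches $\bar G*\mathcal N_\tau$ along the others. The rest of the proof is deterministic.

*Step 2: one level.* Let $G_\nu$ be any sequence matching $\bar G$. Suppose that $q$ is large, that $\bar c$ has property $\mathbf P(q,\eta,D)$, and that
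$$D+\lambda_q\le\epsilon_0\log\nu\tag{4}$$
for a sufficiently small constant $\epsilon_0$. We claim that
$$G_\nu(\mathcal T_q\setminus\mathcal T_{2q})\le C\eta.\tag{5}$$

Write $\delta=\delta_{2q}$ and note that $\delta\le1/q\le\eta$. For an orthonormal basis $(f_i)$ of $\mathcal W$ put
$$\Theta_{\mathcal W}=\frac1{n_L}\sum f_i^2,\qquad\Theta=\frac1{n_L}\sum(F^0_{f_i})^2,\qquad\Xi=\frac1{n_L}\sum(F^1_{f_i})^2 .$$
By (2), on $\mathcal T_q$ we have
$$|\Theta^{1/2}-\Theta_{\mathcal W}^{1/2}|\le\delta^2,\qquad\big|\,\Xi^{1/2}-\Theta_{\mathcal W}^{1/2}\,|y-\bar c(x)|\,\big|\le\delta^2.\tag{6}$$
By (3) and (4), the integrals under $G_\nu$ and $\bar G$ of a product of at most four of the $F^r_{f_i}$ differ by at most $\nu^{-\kappa}e^{CD}\le\delta^4$. Basic Fact 4, assumption (ii) and (6) therefore give
$$\int(\Theta-1)^2dG_\nu\le C\eta,\qquad\int\Xi\,dG_\nu\le2\delta^4.\tag{7}$$
Thus $G_\nu(\Theta<1/2)\le C\eta$. At the other points of $\mathcal T_q\setminus\mathcal T_{2q}$, (6) gives $\Xi\ge\delta^2/4$, so these have mass at most $8\delta^2$. This proves (5).

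*Step 3: all levels.* Fix $\eta\in(0,1)$. We add up (5) over $q=2^j$, $j_0\le j\le j_1$, with the following parameters $\eta_j$.

If $\alpha>\theta$, let $j_1$ be the largest $j$ for which (4) holds with $D=C\lambda_q/\eta^2$, and put $\eta_j=\max(2^{-\beta j},\eta2^{(j-j_1)/2})$. Since $\lambda_{2q}\ge2\lambda_q$, condition (4) holds at all these levels. At the last one, $\lambda_q\ge C^{-1}\eta^2\log\nu$.

If $\alpha\le\theta$, let $j_1$ be the largest $j$ for which (4) holds with $D=q^{m+\epsilon}$, and put $\eta_j=2^{-\beta j}$. At the last level, $\lambda_q\ge C^{-1}(\log\nu)^{(m+1)\alpha/(m+\epsilon)}$.

In both cases $\sum\eta_j\le C\eta$ if $j_0$ is a large constant. By (3) all moments converge, so $G_\nu\to\bar G$ weakly. The interior of $\mathcal T_{2^{j_0}}$ has full $\bar G$-measure, whence $G_\nu(\mathcal T_{2^{j_0}})\to1$. With $q=2^{j_1}$, and $\gamma$ or $\epsilon$ small enough, we obtain for large $\nu$
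$$G_\nu(\mathcal T_q)\ge1-C\eta,\qquad\delta_q^{1/2}\le\varepsilon_\nu.\tag{8}$$
As $\eta$ is arbitrary, the choice $G_\nu=\hat G$ proves (a).

*Step 4: between the fitted points.* Let $\hat c\in\mathcal G$, let $\hat G$ match $\bar G$, and stay at the last level $q$. Call a subspace of $\mathcal P_L$ *large* if its codimension divided by $n_L$ is, for large $\nu$, bounded by a quantity tending to zero with $\eta$. A nonnegative quadratic form with trace $t$ is at most $s\|f\|^2$ on a subspace of codimension at most $t/s$. We use this twice.

First, by (7) and (8), the form $\int_{\mathcal T_q^c}(F_f^0)^2d\hat G$ on $\mathcal W$ has trace $n_L\int_{\mathcal T_q^c}\Theta\,d\hat G\le C\eta n_L$. So it is at most $\eta^{1/2}\|f\|^2$ on a large subspace.

Second, let $B=\{d\mu/d\pi<\eta^{1/4}\}$. The form $\int_Bf^2d\pi$ has trace at most $2^m\pi(B)n_L$, and $\pi(B)\to0$ with $\eta$. So $\int f^2d\mu\ge\frac12\eta^{1/4}\|f\|^2$ on a large subspace.

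Together with (2) and (3), this shows for small $\eta$ that
$$\int_{\mathcal T_q}f(x)^2\,d\hat G\ge\tfrac14\eta^{1/4}\|f\|^2\quad\text{on a large subspace }\mathcal W'.\tag{9}$$

By (1), there is a polynomial $h$ of degree at most $Cd_q$ within $\delta_q$ of $\hat c-\bar c$. At the fitted points in $\mathcal T_q$ we have $|h|\le2\delta_q$. The $g\in\mathcal P_{L-Cd_q}$ with $hg\in\mathcal W'$ form a large subspace $\mathcal W''$. For these, (9) and $\sup g^2\le2^mn_L\|g\|^2$ give $\|hg\|^2\le C\eta^{-1/4}n_L\delta_q^2\|g\|^2$. Summing over an orthonormal basis,
$$\int h^2\,\Theta_{\mathcal W''}\,d\pi\le C\eta^{-1/4}n_L\delta_q^2=o(\delta_q).$$
By Basic Fact 4, $\Theta_{\mathcal W''}\ge1/2$ outside a set whose measure tends to zero with $\eta$. Chebyshev's inequality now gives $|\hat c-\bar c|\le\delta_q^{1/2}$ outside such a set. This proves (b).

*Step 5: unknown variance.* It suffices to show that $\tau$ decays polynomially. Then $\hat G$ matches $\bar G$, because convolving either measure with $\mathcal N_\tau$ changes the integral of $F$ by at most $\tau(Cn)^n\|F\|$.

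If $\hat\sigma\ge\bar\sigma$, apply (8) to $\hat G*\mathcal N_\tau$. This measure gives $\mathcal T_q$ mass at most $\delta_q/\tau$, so $\tau\le2\delta_q$ for small $\eta$.

Let $\hat\sigma<\bar\sigma$. Fix a large integer $R$, take the largest $q$ with $R^2\lambda_q\le\log\nu$, and put $\lambda=\lambda_q$, $k=Rq^m$. Since $\alpha>\theta$, we have $k\log k=o(\lambda)$. Suppose that $\tau\ge\delta_q$.

By the last assertion of Lemma 3 below, with $p=1$, there is a space of polynomials $F$ of degree at most $k$, of dimension at least $R^{m+1}d_q^m/C$, on which
$$\|F(x,\bar c_{[d_q]}(x)+\delta_qw)\|\ge e^{-C_1R\lambda}\|F\|.$$
Here $C_1\ge1$ does not depend on $R$. Replacing $\pi$ by $\mu$ in the norm on the left costs a factor $k^C$, by Markov's inequality and (ii). Replacing $\bar c_{[d_q]}$ by $\bar c$ then costs $k^{Ck}$, by (1). So Basic Fact 2 gives
$$\int(F^\tau)^2d(\bar G*\mathcal N_\tau)\ge\sum_r\int\Big(\frac{\delta_q^r\,\partial_y^rF}{r!}\Big)^2d\bar G\ge e^{-4C_1R\lambda}\|F\|^2.$$

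Since $\omega$ is increasing and subadditive, the norm $\sum|b_l|e^{\omega(|l|)/2}$ of $\sum b_lT_l$ is submultiplicative up to a constant. It is bounded on $\mathcal G$, so for $F^\tau(x,\hat c(x))$ it is at most $e^\lambda\|F\|$. We require the coefficients of this function with $\omega(|l|)\le10C_1R\lambda$ to vanish. These are at most $CR^{m/\alpha}d_q^m$ linear conditions, and $m/\alpha<m+1$. For large $R$ some $F\ne0$ in our space satisfies them, and then $\int(F^\tau)^2d\hat G\le e^{-6C_1R\lambda}\|F\|^2$.

By (3), however, the two integrals differ by at most $e^{\lambda-\kappa R^2\lambda}\|F\|^2$. This is a contradiction for large $R$. Hence $\tau<\delta_q$, which decays polynomially. □

**Proof of Theorem 2.** We integrate by parts against the prior, as in the van Trees inequality [10], along a vector field which almost preserves the observable moments.

Take $k=k_\nu$ from Basic Fact 3. Let $L$ be the largest integer with $2\omega(L)\le a_\nu(\log\nu/\log\log\nu)^{\alpha/\theta}$, and put $\varepsilon=e^{-2\omega(L)}$ and $n=n_L$. Then $k^{m+1}/n\to0$.

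Condition on the $\xi_l$ with $|l|>L$. The remaining coefficients, in the orthonormalized basis, form a vector $b\in\mathbb R^n$. It is uniform on a box with sides at least $Ke^{-\omega(L)}$. Let $\Phi(b)$ be the vector of moments of $\bar G$ of order at most $k$. This is a polynomial map of degree at most $k$, and $\mathcal W(b)=\ker\Phi'(b)\subset\mathcal P_L$ has codimension $o(n)$.

Fix $x$ and write $\bar c(x)=\langle t_x,b\rangle+\text{const}$. For $s>0$ define
$$Z(b)=n^{-1/2}\big(I+s\,\Phi'(b)^\top\Phi'(b)\big)^{-1}t_x .$$
Then
$$|Z|\le C,\qquad|\Phi'Z|\le Cs^{-1/2},\qquad\langle Z,t_x\rangle\ge n^{1/2}\,\Theta_{\mathcal W(b)}(x).$$
The derivative along $Z$ of a moment of order $j$ is at most $C^j$. By Basic Fact 3, the density $f_b$ of one observation satisfies $\|\partial_Zf_b\|_1\le1/\nu$ once $s$ is large enough. So the derivative of the joint density has $L^1$-norm at most $1$.

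Choose a smooth nondecreasing $h$ with bounded derivative, $|h|\le2\varepsilon$, and $h'\ge1$ on $[-\varepsilon,\varepsilon]$. For $H(b)=\mathbb E_b\,h(\bar c(x)-\tilde c(x))$ we get
$$\partial_ZH\ge\Theta_{\mathcal W(b)}(x)\ \mathbb P_b\big(|\bar c(x)-\tilde c(x)|\le\varepsilon\big)-2\varepsilon .$$
Each component of $Z$ is a bounded rational function of degree at most $2kn$. Its variation along any segment is therefore at most $Ckn$. Integrating by parts in each coordinate, the mean of $\partial_ZH$ over the box is at most $C\varepsilon kn^2e^{\omega(L)}$. This tends to zero uniformly in $x$.

Finally we integrate over $x$ and use that $\pi\{\Theta_{\mathcal W(b)}<1/2\}\to0$ uniformly in $b$, by Basic Fact 4. □

## 2 Polynomials near the graph of a typical regression function

In this section we prove the Proposition. We expand low degree polynomials in coordinates adapted to the tube $\mathcal T_q$ and show that the resulting matrix almost covers the low frequencies. For this we bound its minors from above and below, with the same leading term.

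Lemma 1 is an estimate in the style of interpolation determinants [13]. Lemma 2 uses the sliding of lattice points known from toric degenerations [15]. For $m=1$ it is related to the minimality of very general valuations at square exponents [5, Proposition 2.22]. Lemma 3 uses the maximal volume principle [11].

For an index $i=(l,r)\in\mathbb N_0^m\times\mathbb N_0$ put $|i|_t=|l|+tr$. For a set $S$ of indices put $|S|_t=\sum_{i\in S}|i|_t$. Comparison with volumes gives
$$\frac{u^{m+1}}{(m+1)!\,t}\le\#\{i:|i|_t\le u\}\le\frac{(u+m+t)^{m+1}}{(m+1)!\,t}.\tag{10}$$

Let $w_p=(y-c_{[d_p]}(x))/\delta_p$. By (1), $|w_p|\le Cd_p^m$ on $\mathcal T_p$. Define
$$\mathcal E(p,k)=\operatorname{span}\{T_l(x)\,w_p^r:\ |l|+d_pr\le kp\},$$
with the Euclidean norm $\|\cdot\|_p$ of the coefficients. Its elements are polynomials in $(x,y)$ of degree at most $kp$.

Fix integers $1\le p<q$ and $k\ge q^m$. Write $d=d_q$, $\lambda=\lambda_q$ and $R=k/q^m$, so that $kq=Rd$. Let $J$ be the index set of $\mathcal E(p,k)$, $N$ its cardinality, and $z=\sum_{(a,b)\in J}|a|$. By (10), $k^{m+1}/(m+1)!\le N\le Ck^{m+1}$. Let $s_t$ be the minimum of $|S|_t$ over all sets of $N$ indices.

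The two levels are linked by
$$w_p=\sum_{d_p<|l|\le d}g_lT_l+\delta w_q,\qquad g_l=K\xi_le^{\lambda_p-\omega(|l|)},\qquad\delta=e^{\lambda_p-\omega(d)}.\tag{11}$$
Let $A$ be the matrix whose column $(a,b)\in J$ lists the coefficients of $T_aw_p^b$ in the basis $T_lw_q^r$. It has at most $k^C$ nonzero rows. For a set $S$ of $N$ rows, let $A_S$ be the square submatrix and $\Delta_S=\det A_S$. We have
$$T_lT_{l'}=T_{l+l'}+(\text{boundedly many }T_{l''}\text{ of lower degree, with bounded integer coefficients}).\tag{12}$$
So $\Delta_S$ is a polynomial in the $g_l$ and $\delta$ with integer coefficients. It is homogeneous of degree $B=\sum_{(a,b)\in J}b\le Nk/p^m$, and all its monomials contain the same power of $\delta$.

Give $g_l$ the *frequency* $|l|$ and $\delta$ the frequency $d$. For a monomial $M$, let $|M|_t$ be the sum of $\min(\text{frequency},t)$ over its $B$ factors.

**Lemma 1.** *Every monomial $M$ of $\Delta_S$ satisfies $|M|_d\ge|S|_d-z$, and $|M|_t\ge s_t-z$ for all integers $d_p<t\le d$.*

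**Proof.** By (12), the entry in row $(l,r)$ and column $(a,b)$ is $\delta^r$ times a combination of monomials of total frequency at least $|l|-|a|$. This gives the first inequality.

For the second, multiply each variable by $\zeta^{\min(\text{frequency},t)}$. Then (11) becomes $\sum_{|l|<t}\zeta^{|l|}g_lT_l+\zeta^tv$, where $v$ does not contain $\zeta$. Expand each column first in the products $T_lv^r$. By (12), the coefficient of $T_lv^r$ in column $(a,b)$ has order at least $|l|+tr-|a|$ in $\zeta$. Passing from $T_lv^r$ to the basis $T_lw_q^r$ does not involve $\zeta$. By the Cauchy–Binet formula, $\Delta_S$ has order at least $s_t-z$. □

A single monomial comes close to all these bounds at once.

**Lemma 2.** *There are a set $S_0$ and a monomial $M_0$ of $\Delta_{S_0}$ with $|M_0|_t\le s_t-z+CN(k+t)$ for all integers $d_p<t\le d$.*

**Proof.** By (12), the part of $\Delta_S$ of total frequency $|S|_d-z$ is the minor obtained by using $x^l$ in place of $T_l$. So we may work with the monomials $x^aw^b$.

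Fix a coordinate $i$ and an integer slope $e$. A *line* is a class of indices $(a,b)$ with given $a_i+eb$ and given $a_j$, $j\ne i$. To *slide* a finite set $S$ means to replace its points on each line, say $n$ of them, by the points of that line with $b=0,\dots,n-1$. Let $b(S)$ be the sum of the last coordinates.

The substitution $w\mapsto w+gx_i^e$ preserves lines. Its minor with columns $S$ and rows $S'$ vanishes unless both sets have equally many points on each line. In that case it is an integer multiple of $g^{b(S)-b(S')}$. Among such $S'$, the slid set is the unique minimizer of $b(S')$. For this set the integer is, up to sign, a product of determinants $\det\big(\binom{b_j}r\big)_{j,\,r<n}$ with distinct $b_j$. These are nonzero multiples of Vandermonde determinants.

Suppose that $S$ lies in the simplex $\sum_ja_j/L_j+b/H\le1$ and that $eH\ge L_i$. Then the slid set lies in the simplex in which $(L_i,H)$ is replaced by $(eH,L_i/e)$. Indeed, let $(a,b)$ be the point of $S$ with least $b$ on a line. The new points $(a',b')$ on this line have $b'\le a_i/e$. The quantity $a_i'/(eH)+eb'/L_i$ is nondecreasing in $b'$ along the line, and at $b'=a_i/e$ it equals $b/H+a_i/L_i$.

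Now start from $J$, for which $L_j=kp$ and $H=k/p^m$. For $n=p,\dots,q-1$ perform a round of slides in the coordinates $i=1,\dots,m$, with slopes
$$e=n^{m+1-i}(n+1)^i.$$
Each slide turns $L_i=kn$ into $k(n+1)$ and multiplies $H$ by $n/(n+1)$. We obtain sets $J=J_0,J_1,\dots$, the last of which we call $S_0$, and slopes $d_p<e_1<e_2<\dots<d$.

Let $g_j$ be the variable belonging to the $j$-th slide, and set all other $g_l$ to zero. Then $A$ is the product of the successive substitutions, followed by $w\mapsto\delta w$. Consider
$$M_0=\delta^{b(S_0)}\prod_jg_j^{\,b(J_{j-1})-b(J_j)}.$$
By the uniqueness above and induction on $j$, only the chain $J_0,J_1,\dots$ contributes $M_0$ to the Cauchy–Binet expansion of $\Delta_{S_0}$. Its coefficient is therefore nonzero.

Let $J'$ be the set reached after all slides with $e_j\le t$. A slide preserves $|a|+eb$, so $|M_0|_t=|J'|_t-z$. If $n^{m+1}\le t<(n+1)^{m+1}$, then $J'$ lies in a simplex with $L_j\le k(n+1)$ and $H\le k/n^m$. Hence
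$$J'\subset\{i:|i|_t\le u+Ck\},\qquad u=kt^{1/(m+1)}\ge\max(k,t).$$
By (10) this region has at most $N+CN(k+t)/u$ points. It contains a set attaining $s_t$, and each further point has $|i|_t\le Cu$. Thus $|J'|_t\le s_t+CN(k+t)$. □

Put
$$\Lambda=\lambda+kd_p^{\alpha-1}+kp^{-m}\log k,\qquad\Gamma=\begin{cases}R\lambda,&\alpha>\theta,\\ kp^{-m}\lambda_p\log k,&\alpha\le\theta.\end{cases}$$
If $\alpha\le\theta$, then $p^{-m}\lambda_p$ is nonincreasing in $p$. So $\Gamma\ge R\lambda$ in both cases.

**Lemma 3.** *There is $\eta_0>0$ such that the following holds for almost every $c$, all $k\ge k_0(c)$, and all $p,q$ and $\eta\le\eta_0$ with $\Lambda\le\eta R\lambda$. There are a subspace $\mathcal V\subset\mathcal E(q,k/4)$ of codimension at most $C\eta k^{m+1}$ and a linear map $v\mapsto F_v$ from $\mathcal V$ to $\mathcal E(p,k)$ with*
$$\|F_v\|_p\le e^{C\Gamma/\eta}\|v\|_q,\qquad\sup_{\mathcal T_q}|F_v-v|\le e^{-\alpha R\lambda/10}\|v\|_q.$$
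*Moreover, at least $N/2$ singular values of $A$ exceed $e^{-C\Gamma}$.*

**Proof.** Let $\phi_t=2\omega(t)-\omega(t-1)-\omega(t+1)$ for $d_p<t<d$, and $\phi_d=\omega(d)-\omega(d-1)$. By concavity $\phi_t\ge0$ and $\phi_d\ge\alpha\lambda/d$. For integers $d_p\le j\le d$,
$$\omega(j)-\lambda_p=\sum_t\phi_t\,(\min(j,t)-d_p),\qquad\sum_t\phi_t\le\rho d_p^{\alpha-1},\qquad\sum_tt\phi_t\le\lambda.$$
Under (11), a monomial $M$ thus becomes a monomial in the $K\xi_l$ times $\exp(-\sum_t\phi_t(|M|_t-d_pB))$.

Put $\Psi=\sum_t\phi_t(s_t-z-d_pB)$. Since $s_t\le CNkt^{1-\theta}$, $\phi_d\le Cd^{\alpha-1}$, and $\phi_t\le Ct^{\alpha-2}$ for $t<d$, we have $\Psi\le CN\Gamma$.

The absolute values of the integer coefficients of $\Delta_S$ add up to at most $N!\,k^{CNk/p^m}\le e^{CN\Lambda}$. So Lemma 1 gives, for every $c$ and $S$,
$$|\Delta_S|\le\exp\big(-\Psi-\phi_d(|S|_d-s_d)+CN\Lambda\big).\tag{13}$$

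By Lemma 2, the polynomial $\Delta_{S_0}$ in the variables $\xi_l$ has a coefficient of modulus at least $e^{-\Psi-CN\Lambda}$. It has degree at most $Nk/p^m$ and at most $k^C$ variables. By repeated use of Markov's inequality, its supremum over the cube obeys a lower bound of the same form. By the Remez inequality of the Appendix,
$$|\Delta_{S_0}|\ge\exp(-\Psi-CN\Lambda)\tag{14}$$
outside a set of $\Pi$-measure $k^{-4}$. There are at most $k^2$ pairs $(p,q)$ for each $k$. By the Borel–Cantelli lemma, almost every $c$ satisfies (14) for all large $k$ and all $p,q$.

Let $\chi=\alpha\lambda/(2d)$, and choose $S$ to maximize $|\Delta_S|e^{\chi|S|_d}$. Comparing with $S_0$ and using (13) and (14), we find
$$|S|_d-s_d\le CN\Lambda/\chi\le C\eta NRd,\qquad|\Delta_S|\ge e^{-CN\Gamma}.\tag{15}$$

Call $i\notin S$ a *hole* if $|i|_d\le Rd/2$, and let $h$ be the number of holes. Since $R\ge1/\eta_0$, (10) shows that at most $N$ indices satisfy $|i|_d\le3Rd/4$. So at least $h$ elements of $S$ exceed this bound. Exchanging $h$ of them for the holes lowers $|S|_d$ by at least $hRd/4$. By (15), $h\le C\eta N$.

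The singular values of $A_S$ are at most $e^{C\Lambda}$. By (15), at most $\eta N$ of them are below $e^{-C\Gamma/\eta}$, and at least $N/2$ exceed $e^{-C\Gamma}$. This proves the last assertion.

For $v\in\mathcal E(q,k/4)$ with coefficients supported in $S$, put $F_v=A_S^{-1}v$. Let $\mathcal V$ consist of those $v$ for which $AF_v$ vanishes at all holes, and which are orthogonal to the left singular vectors with singular value below $e^{-C\Gamma/\eta}$. Its codimension is at most $2h+\eta N$, and the norm bound holds.

The vector $AF_v-v$ vanishes on $S$ and at the holes. For any other row $j$, and $i\in S$ with $|i|_d\le Rd/4$, Cramer's rule and maximality give
$$|(AA_S^{-1})_{ji}|=\frac{|\Delta_{S\cup\{j\}\setminus\{i\}}|}{|\Delta_S|}\le e^{\chi(|i|_d-|j|_d)}\le e^{-\alpha R\lambda/8}.$$
The basis functions which occur have $r\le k/p^m$, so they are bounded by $e^{C\Lambda}$ on $\mathcal T_q$. As $\Lambda\le\eta_0R\lambda$, the error bound follows. □

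The codimension in Lemma 3 may be as large as the number of indices with $r=0$ or $r=1$, which are the ones we need. We overcome this by differentiating.

**Lemma 4.** *Let $q$ and $R=k/q^m\le q$ be large, $\eta\ge1/R$ and $R\lambda\le D\le q^{m+4}$. Put $\zeta=e^{-\alpha R\lambda/12}$. Suppose that a subspace $\mathcal V\subset\mathcal E(q,k/4)$ of codimension at most $C\eta k^{m+1}$ carries a linear map $v\mapsto F_v$ to the polynomials of degree at most $n$, where $n\log n\le D$, such that*
$$\|F_v\|\le e^D\|v\|_q,\qquad\sup_{\mathcal T_q}|F_v-v|\le\zeta\|v\|_q.$$
*Then $c$ has property $\mathbf P(q,C\eta,CD)$.*

**Proof.** Let $L=\lfloor Rd/8\rfloor$, $j_0=\lfloor R/16\rfloor$ and $w=w_q$. The blocks $\mathcal P_Lw^{2j}\oplus\mathcal P_Lw^{2j+1}$, $0\le j<j_0$, span a subspace $\mathcal E'$ of $\mathcal E(q,k/4)$. The orthogonal complement of $\mathcal V\cap\mathcal E'$ in $\mathcal E'$ has dimension $h\le C\eta Rn_L$. Let $O_j$ be the orthogonal projection onto this complement, restricted to block $j$. Define the $h\times h$ matrices
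$$M_j=\zeta^2I+\sum_{i<j}O_iO_i^\top.$$
Since $\det M_{j_0}/\det M_0\le(2/\zeta^2)^h$, there is a $j$ with
$$\det(I+O_j^\top M_j^{-1}O_j)=\frac{\det M_{j+1}}{\det M_j}\le(2/\zeta^2)^{h/j_0}.$$
So at most $3h/j_0\le C\eta n_L$ eigenvalues of $O_j^\top M_j^{-1}O_j$ exceed $1/\zeta$.

Let $\psi=f_0w^{2j}+f_1w^{2j+1}$ be a unit vector in the span of the other eigenvectors, and put $u=M_j^{-1}O_j\psi$. Then $\zeta^2|u|^2+\sum_{i<j}|O_i^\top u|^2\le1/\zeta$. The vector
$$v=\psi-\sum_{i<j}O_i^\top u-\zeta^2u$$
has projection zero, so it lies in $\mathcal V$. Also $\|v\|_q\le3\zeta^{-1/2}$ and $|\zeta^2u|\le\zeta^{1/2}$. Hence, up to a polynomial of degree less than $2j$ in $w$, the polynomial $F_v$ is within $q^{CR}\zeta^{1/2}$ of $\psi$ on $\mathcal T_q$.

Apply $\partial_w^{2j}=\delta_q^{2j}\partial_y^{2j}$. For fixed $x$ the tube is a $w$-interval of length 2, so by Markov's inequality the error grows at most by a factor $q^{CR}$. We obtain an approximation of $(2j)!f_0+(2j+1)!f_1w$.

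After rescaling $f_0$ and $f_1$, the conclusion is as follows. On a subspace of pairs $(f_0,f_1)\in\mathcal P_L^2$ of codimension at most $C\eta n_L$, the function $f_0+f_1w$ is approximated on $\mathcal T_q$, linearly in the pair, with relative error at most $\zeta^{1/3}\le\delta_{2q}^3$ and relative norm at most $e^{CD}$.

By (1), there is $d'\le Cd$ with $\sup|c-c_{[d']}|\le\delta_{2q}^3$. Let $\mathcal W$ consist of the $f\in\mathcal P_{L-d'}$ for which both $(f,0)$ and $(f\cdot(c_{[d]}-c_{[d']}),\ \delta_qf)$ lie in that subspace. These pairs represent $f$ and $f\cdot(y-c_{[d']})$, so (2) holds. The codimension of $\mathcal W$ in $\mathcal P_L$ is at most $C(\eta+d'/L)n_L\le C\eta n_L$. □

**Proof of the Proposition.** If $p=1$ or $\alpha\le\theta$, expanding the powers of $w_p$ gives $\|F\|\le e^{Ck\log k}\|F\|_p$ on $\mathcal E(p,k)$.

(i) Write $\lambda_q=\rho q^{m+4\beta}$ with $\beta>0$. Take $p=1$, $R=\lceil C_2/\eta\rceil$ with a large constant $C_2$, and $k=Rq^m$. For large $q$ we have $R\le q^{2\beta}$, hence $\Lambda\le2\lambda$. Lemma 3 applies with $2/R$ in place of $\eta$. Lemma 4 with $D=CR^2\lambda$ then gives the claim.

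(ii) Here $\Lambda$ is too large for a single step, so we take several. Let $\epsilon$ be small. Choose levels
$$\lceil q^\epsilon\rceil=p_0<p_1<\dots<p_n=q,\qquad p_j\le p_{j-1}^{1+\alpha/(2m)},$$
with $n$ bounded in terms of $\epsilon$. Define backwards
$$k_n=\lceil q^{m+\epsilon}\rceil,\quad\eta_n=q^{-2\beta},\qquad k_j=\lceil k_{j+1}\eta_{j+1}^{-2}\rceil,\quad\eta_j=\eta_{j+1}^{2m+3}.$$
Take $\beta$ so small that $\eta_1\ge q^{-\epsilon\alpha/4}$ and $k_1/\eta_1\le q^{m+2\epsilon}$. For the triple $(p_{j-1},p_j,k_j)$ and large $q$,
$$\frac\Lambda{R\lambda}\le q^{-\epsilon}+C\Big(\frac{p_j}{p_{j-1}}\Big)^m\Big(\frac1{p_{j-1}}+\frac{\log k_j}{\lambda_{p_{j-1}}}\Big)\le Cq^{-\epsilon\alpha/2}\le\eta_j .$$
So Lemma 3 applies at each step $j=1,\dots,n$.

Since $\mathcal E(p_j,k_{j+1})\subset\mathcal E(p_j,k_j/4)$, the maps can be composed, starting from $j=n$. The composition is defined on a subspace of codimension at most $C\sum\eta_jk_j^{m+1}\le C\eta_nk_n^{m+1}$, where $C$ may now depend on $\epsilon$.

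Put $\Gamma_j=k_jp_j^{-m}\lambda_{p_j}$, which is nonincreasing in $j$. Step $j$ has relative error $e^{-\alpha\Gamma_j/10}$ on $\mathcal T_{p_j}\supset\mathcal T_q$. The steps $i>j$ enlarge its input by a factor whose logarithm is at most
$$C\sum_{i>j}k_i\eta_i^{-1}\,p_j^{-m}\lambda_{p_j}\log q=o(\Gamma_j).$$
The total relative error is therefore at most $e^{-\alpha\Gamma_n/12}$. The resulting polynomials have degree at most $k_1p_0$, and the hypotheses of Lemma 4 hold with $D=q^{m+4\epsilon}$. This yields $\mathbf P(q,q^{-\beta},q^{m+5\epsilon})$ for large $q$, and $\epsilon$ was arbitrary. □

## 3 Examples

**Convex and monotonic regression.** For small $\epsilon$, the function $c_0(x)=\epsilon\sum_i(x_i+2)^2$ lies in $\mathcal G$. Every $C^2$-neighborhood of $c_0$ has positive $\Pi$-measure, since the series converge in $C^2$ uniformly on $\mathcal G$. So the functions which are both convex and increasing have positive measure. Theorem 1 applies to almost all of them, and Theorem 2 remains true when $\Pi$ is conditioned on either shape.

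**Analytic regression.** Let $\alpha=1$ and $\mathcal C\subset\mathcal G$, with $\bar\sigma$ unknown. For almost every $\bar c$ there is $\gamma'>0$ such that a.s., eventually,
$$\sup_\Omega|\hat c-\bar c|\le\nu^{-\gamma'}.$$
The same bound then holds for the graph distance of [16].

To see this, take $\gamma=\gamma(\eta)$ from Theorem 1 and truncate $\hat c-\bar c$ at degree $n=\lfloor\gamma\rho^{-1}\log\nu\rfloor$. By (1), the truncation is at most $Cn^m\nu^{-\gamma}$ outside a set of volume $C\eta$. For small $\eta$, the Remez inequality extends this bound to $\Omega$ at the cost of a factor $e^{\rho n/2}\le\nu^{\gamma/2}$.

In the two remaining examples $\mu=\pi$. We put $n=2k_\nu+1$, with $k_\nu$ from Basic Fact 3, and $a=Ke^{-\omega(n)}$. Thus
$$a\ge\exp\big(-C(\log\nu/\log\log\nu)^\alpha\big)=\nu^{-o(1)}.$$

**The worst case.** Following the idea of the lower bound in [9], let $c_\pm=c_0\pm aT_n(x_1)$. Both functions lie in $\mathcal G$, and they are convex and increasing for large $\nu$. Odd powers of $T_n$ are orthogonal to all polynomials of degree below $n$. So the two laws of $(U,c_\pm(U))$ have the same moments up to order $k_\nu$.

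By Basic Fact 3, the total variation distance between the two samples tends to zero. Yet $|c_+-c_-|\ge2a$ on a set of measure $2/3$. For one of the two functions, any estimate therefore errs by at least $a$ on a set of measure $1/3$, with probability at least $1/2-o(1)$. No estimate achieves the rates of Theorem 1 uniformly.

**Deconvolution kernels.** Let $\tilde c(x)=\sum_i\ell_iY_i$, with weights depending on $x$ and $X_1,\dots,X_\nu$. This covers the deconvolution kernel estimate with any bandwidth chosen without the responses. Draw $\bar c$ from $\Pi$ and $x$ from $\pi$. We claim that
$$\mathbb P(|\tilde c(x)-\bar c(x)|\le a^2)\to0.$$

If $\sum\ell_i^2\ge a^2$, the normal term $\sum\ell_iW_i$ bounds the conditional probability by $Ca$. Otherwise, regard the error as an affine function of $\xi_{(n,0,\dots,0)}$. Its slope is
$$a\Big(\sum_i\ell_iT_n(U_{i1})-T_n(x_1)\Big).$$
Given $x$ and the $X_i$, the sum has variance at most $4a^2$. Its conditional mean tends to zero in probability, since $\mathbb E|\mathbb E(T_n(U_{i1})\mid X_i)|\le\nu^{-2}$ by Basic Fact 3. Outside an event of vanishing probability the slope thus exceeds $a^{3/2}$ in modulus, and then the conditional probability is at most $a^{1/2}$.

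So these estimates are limited to the worst-case exponent even at typical functions, where maximum likelihood is polynomially accurate as soon as $\alpha>m/(m+1)$.

## References

[1] Yu. A. Brudnyi and M. I. Ganzburg (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7, 345–356.

[2] J. Capitao-Miniconi, É. Gassiat and L. Lehéricy (2023). Support and distribution inference from noisy data. arXiv:2304.09452.

[3] D. Coman, N. Levenberg and E. A. Poletsky (2005). Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.* 18, 239–252.

[4] F. Comte and M.-L. Taupin (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statist. Sinica* 17, 1065–1090.

[5] M. Dumnicki, B. Harbourne, A. Küronya, J. Roé and T. Szemberg (2013). Very general monomial valuations of $\mathbb P^2$ and a Nagata type conjecture. arXiv:1312.5549.

[6] O. Eroshkin (2007). Pluripolarity of manifolds. arXiv:0712.0028.

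[7] J. Fan and Y. K. Truong (1993). Nonparametric regression with errors in variables. *Ann. Statist.* 21, 1900–1925.

[8] N. Fournier and A. Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 707–738.

[9] C. R. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.* 40, 941–963.

[10] R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

[11] S. A. Goreinov and E. E. Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280, 47–51.

[12] T. Kim and B. Sen (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

[13] M. Laurent (1994). Linear forms in two logarithms and interpolation determinants. *Acta Arith.* 66, 181–199.

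[14] S. Marx, E. Pauwels, T. Weisser, D. Henrion and J. B. Lasserre (2021). Semi-algebraic approximation using Christoffel–Darboux kernel. *Constr. Approx.* 54, 391–429.

[15] M. Pabiniak and S. Tolman (2020). Symplectic cohomological rigidity via toric degenerations. Preprint.

[16] G. Pflug and R. J-B Wets (2012). Shape restricted nonparametric regression with overall noisy measurements. Manuscript.

[17] Y. Wu and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.

[18] S. Zhou, D. Pati, T. Wang, Y. Yang and R. J. Carroll (2023). Gaussian processes with errors in variables: theory and computation. *J. Mach. Learn. Res.* 24.

## Appendix

**Basic Facts about normal mixtures and polynomials.** Facts 2 and 3 are the usual Hermite calculus for normal mixtures, see [17].

1. Let $P$ be a law on a Euclidean space with all moments finite, and $P^\nu$ its empirical measure. There is $\kappa>0$ such that a.s. the quadratic Wasserstein distance satisfies $W_2(P^\nu,P)\le\nu^{-\kappa}$ eventually.

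   Proof: Combine Theorem 2 of [8] with the Borel–Cantelli lemma.

2. For a polynomial $F$ of degree at most $n$ and a standard normal vector $Z$, put $F^\sigma(z)=\mathbb EF(z+i\sigma Z)$. For bounded $\sigma$ we have $\|F^\sigma\|\le(Cn)^n\|F\|$ and $|F^\sigma(z)|\le C^n(\sqrt n+|z|)^n\|F\|$. Moreover,
$$\mathbb EF^\sigma(z+\sigma Z)=F(z),\qquad\mathbb EF^\sigma(z+\sigma Z)^2=\sum_j\frac{\sigma^{2|j|}}{j!}\big(\partial^jF(z)\big)^2 .$$

   Proof: The bounds follow from $\mathbb E|Z|^n\le(Cn)^{n/2}$. By Taylor's formula, $F^\sigma(z+\sigma u)=\sum_j\sigma^{|j|}\partial^jF(z)H_j(u)/j!$. The Hermite polynomials $H_j$ are orthogonal with $\mathbb EH_j(Z)^2=j!$.

3. If a compactly supported signed measure has moments $m_j$, its convolution with $\mathcal N_\sigma$ has $L^1$-norm at most $\sum_j|m_j|\sigma^{-|j|}(j!)^{-1/2}$. The same holds for derivatives with respect to a parameter, if the differentiated moments grow at most exponentially. If $|m_j|\le C^{|j|}$, the terms with $|j|>k_\nu=\lceil C'\log\nu/\log\log\nu\rceil$ add up to at most $\nu^{-2}$, for a suitable $C'$ and large $\nu$.

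   Proof: The convolution equals $\mathcal N_\sigma(z)\sum_jm_jH_j(z/\sigma)/(\sigma^{|j|}j!)$. Use $\mathbb E|H_j(Z)|\le\sqrt{j!}$ and Stirling's formula.

4. Let $\mathcal W\subset\mathcal P_L$ have codimension at most $\eta n_L$, and let $\Theta_{\mathcal W}=n_L^{-1}\sum f_i^2$ for an orthonormal basis $(f_i)$. Then $0\le\Theta_{\mathcal W}\le2^m$ and $\int(\Theta_{\mathcal W}-1)^2d\pi\le C(\eta+1/L)$.

   Proof: With $x_i=\cos\varphi_i$, the square of the normalized $T_l$ is $\prod_{l_i>0}(1+\cos2l_i\varphi_i)$. It has mean 1 and is at most $2^m$. Two such squares are uncorrelated unless $l_i=l_i'$ for some $i$, which holds for a fraction at most $C/L$ of the pairs. This settles the case $\mathcal W=\mathcal P_L$. In general subtract $\Theta_{\mathcal W^\perp}$, which lies in $[0,2^m]$ and has mean at most $\eta$.

**Theorem (Markov's inequality).** A polynomial $F$ of degree $n$ on $[-1,1]$ satisfies $\sup|F'|\le n^2\sup|F|$.

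**Theorem (Remez inequality, [1]).** Let $B\subset\mathbb R^j$ be a convex body and $E\subset B$ a measurable set with $\operatorname{vol}E=t\operatorname{vol}B$, $t>0$. Put $s=(1-t)^{1/j}$. Every real polynomial $F$ of degree $n$ satisfies
$$\sup_B|F|\le\Big(\frac{1+\sqrt s}{1-\sqrt s}\Big)^n\sup_E|F|\le\Big(\frac{4j}t\Big)^n\sup_E|F|.$$
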